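\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sg}[1]{\lVert #1\rVert_{\psi_2}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Dimension-Free Zeroth-Order Optimization under a Hessian Trace-Norm Bound:\\
A Sub-Gaussian Characterization of Search Directions}
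\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which random search directions make zeroth-order optimization dimension-free when the Hessian has trace norm at most $\tau$ at every point. The objective may be nonconvex, and its Hessian may vary arbitrarily. Our main tool is a structure theorem: the first-order Taylor remainder of every such function is bounded in absolute value by a convex function that vanishes at the origin and has Hessian trace $\cO(\tau)$. It yields a formula, exact up to universal constants, for the worst-case expected remainder of an arbitrary random step. The formula is the same for convex and nonconvex objectives.

For a random direction $s$, let $\kappa$ be the least squared sub-Gaussian norm of a rescaling $w(s)s$ whose second-moment matrix dominates the identity. Given exact values and an initial gap $\Delta_0$, the two-point method with rescaled directions reaches expected squared gradient norm $\epsilon^2$ in $\cO(1+\kappa\log(2\kappa)\,\tau\Delta_0/\epsilon^2)$ queries. Conversely, suppose that $\sqrt d\,s/\norm s$ is isotropic. Then some convex objective forces every method that stays in the span of its sampled directions to draw $\Omega(\kappa^{1/4})$ of them, already at constant accuracy. For such directions and methods, dimension-free optimization is therefore possible if and only if $\kappa$ is bounded. In particular, i.i.d.\ coordinates with a fixed symmetric law of unit variance and no atom at zero work if and only if that law is sub-Gaussian, although a finite fourth moment is enough for quadratics.

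\medskip\noindent\textbf{Key words:} Zeroth-order Optimization, Search Directions, Randomized Sketching, Sub-Gaussian Vectors
\end{abstract}

\section{Introduction}

We consider the unconstrained problem
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}\ \phi(x),
\end{equation}
in which an algorithm sees only the values $f(x)=\phi(x)+\zeta(x)$, where $\zeta$ is a bounded error. A basic zeroth-order optimization (ZOO) method for \eqref{eq:problem} is the \emph{random finite difference} (RFD) method. It draws a direction $s$, estimates the slope of $\phi$ along $s$ from two values, and moves along $s$. Its classical analysis loses a factor $d$ against gradient descent \citep{ghadimi2013,nesterov2017}. More recent analyses replace this factor by the effective rank of the Hessian, which helps to explain the success of RFD on very large models \citep{yue2023,malladi2023}.

The law of $s$ is the main design choice in RFD. \citet{ye2025} asked which properties of this law are responsible for the weak dependence on $d$. For convex quadratics, they showed that an approximate matrix product property from randomized sketching is sufficient. For non-quadratic objectives, their query bound still has a term linear in $d$. \citet{akiyama2026} obtained dimension-free rates under a pointwise bound on the trace norm of the Hessian. That analysis is specific to Gaussian directions, and it leaves a theory of other directions open. This raises two questions.
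\begin{itemize}
\item Which laws of $s$ give dimension-free convergence when the trace norm of the Hessian is bounded only pointwise?
\item Does the answer depend on whether $\phi$ is convex?
\end{itemize}

The obstacle is the length of the step. An RFD step is about $\sqrt d$ times longer than the gradient step that it estimates. It can therefore leave the region in which the Hessian is nearly constant, and the curvature that it meets can depend on $s$ itself. We show that one convex function with Hessian trace of the same order nevertheless controls the Taylor remainder on all of $\RR^d$. This turns both questions into questions about convex sets of large Gaussian measure. For laws whose normalized direction is isotropic, and methods that stay in the span of their directions, the good laws are exactly those that have a nondegenerate sub-Gaussian rescaling. Convexity of $\phi$ makes no difference.

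\subsection{Related Work}

Common choices of direction include random signs \citep{spall1992}, Gaussian vectors \citep{nesterov2017}, and structured orthogonal frames \citep{choromanski2018}. \citet{yue2023} proved the query bound $\cO(\tr(A)\mu^{-1}\log\frac1\epsilon)$ for Gaussian directions on a $\mu$-strongly convex quadratic with Hessian $A$. They also introduced the pointwise trace-norm parameter used here. \citet{malladi2023} and \citet{zhang2024} treat non-quadratic objectives by assuming that one matrix of small trace dominates the Hessian on a large region.

\citet{ye2025} extended the quadratic result, with high probability, to oblivious sketches such as Gaussian, Rademacher, subsampled randomized Hadamard (SRHT), and sparse embeddings. For $L$-smooth, strongly convex objectives with a Lipschitz Hessian, their bound contains an additional term $dL/\mu$. Under the pointwise condition alone, \citet{akiyama2026} proved stationarity and Polyak--{\L}ojasiewicz (PL) rates for the Gaussian two-point method. \citet{peng2026} proved the stationarity rate for the stochastic three-point method under a weaker, one-sided condition, together with a matching lower bound for randomized methods in high dimension. To our knowledge, no necessary and sufficient condition on the direction law was known for this class.

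Our proofs borrow several ideas from probability. We use the majorizing measure theorem of \citet{talagrand1987} and the contraction theorem of \citet{caffarelli2000}. That sub-Gaussian vectors behave no worse than Gaussian ones on \emph{convex} functions is essentially Talagrand's theorem; see \citet{vanhandel2025} for its convex-order form. The device of splitting a Gaussian into strongly log-concave pieces with prescribed means comes from the work of \citet{hua2026} on Talagrand's convexity problem. The duality between such splittings and convex majorants is familiar from information design \citep{dworczak2019}. The minimax argument in Lemma~\ref{lem:trim} adapts one of \citet{dadush2019}.

\subsection{Contributions}

Throughout, the Hessian has trace norm at most $\tau$ at almost every point.
\begin{itemize}
\item \textbf{Majorizing nonconvex Taylor remainders by convex functions of small trace.} Theorem~\ref{thm:major} loses only a universal constant in the trace. A quadratic majorant can lose a factor $d/\log d$, even for a convex objective.

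\item \textbf{Determining the cost of an arbitrary random step.} Theorem~\ref{thm:cost} identifies the worst-case expected remainder up to universal constants. Corollary~\ref{cor:sketch} applies it to unbiased sketches with finite fourth moments. Sketches that behave alike on quadratics can differ by a factor nearly linear in their size.

\item \textbf{Characterizing dimension-free search directions.} Theorem~\ref{thm:conv} proves convergence for every nondegenerate sub-Gaussian direction, with finite differences and bounded noise. It needs no symmetry, independence of coordinates, or density. Theorem~\ref{thm:lower} proves the converse, up to rescaling, when the normalized direction is isotropic and the method stays in the span of its samples.
\end{itemize}

\section{Problem Setting and Challenges}

\subsection{Notations}

We write $\norm{x}$ for the Euclidean norm, and $\norm{A}_2$, $\norm{A}_F$, $\norm{A}_*$ for the spectral, Frobenius, and trace norms. The vector $G$ is standard Gaussian in $\RR^d$. The letters $c,C$ denote positive universal constants that may change between occurrences. For a random vector $Y$, which need not be centered,
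\[
\sg{Y}=\inf\bigl\{\nu>0:\ \EE\exp(\ip{v,Y}^2/\nu^2)\le2\ \text{ for all unit vectors }v\bigr\}.
\]
Thus $\EE\ip{v,Y}^2\le\sg{Y}^2$ and $\EE\ip{v,Y}^4\le2\sg{Y}^4$ for unit $v$. We write $\sg{Y\mid E}$ for the norm of the conditional law given an event $E$. The Taylor remainder of $\phi$ at $x$ is
\[
R_x(z)=\phi(x+z)-\phi(x)-\ip{\nabla\phi(x),z}.
\]

\subsection{Assumptions}

\begin{assumption}\label{ass:trace}
The gradient of $\phi$ is Lipschitz, and $\norm{\nabla^2\phi(x)}_*\le\tau$ for almost every $x$.
\end{assumption}

Let $\cH_\tau$ be the class of these functions, and let $\cC_\tau$ consist of its convex members. For convex $\phi$ the condition reads $\tr\nabla^2\phi\le\tau$.

\begin{assumption}\label{ass:L}
The gradient of $\phi$ is $L$-Lipschitz with $0<L\le\tau$, and $\phi(x_0)-\phi^*\le\Delta_0$, where $\phi^*=\inf\phi$.
\end{assumption}

\begin{assumption}\label{ass:noise}
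The oracle returns values of a measurable function $f$ with $|f-\phi|\le\sigma$ everywhere.
\end{assumption}

\begin{assumption}\label{ass:PL}
For some $0<\mu\le L$ and all $x$, we have $\norm{\nabla\phi(x)}^2\ge2\mu(\phi(x)-\phi^*)$.
\end{assumption}

One may always take $L=\tau$. Assumption~\ref{ass:PL} is the PL condition. It follows from $\mu$-strong convexity and is used only for linear rates.

\subsection{Gradient Estimation and Its Challenges}\label{sec:challenge}

Let $g=\nabla\phi(x)$, and let $S\in\RR^{d\times\ell}$ be a random matrix with $\EE SS^\top=I$. Exact directional derivatives along the columns of $S$ give the estimate $SS^\top g$, as in \citet{ye2025}. A step of size $\eta$ satisfies
\[
\EE\,\phi(x-\eta SS^\top g)=\phi(x)-\eta\norm{g}^2+\EE R_x(-\eta SS^\top g).
\]
For a convex quadratic, $R_x(z)=\frac12z^\top Az$, and four moments control the last term. Indeed, if $S=s$ is a single column with $\EE\ip{v,s}^4\le B$ for all unit $v$, the Cauchy--Schwarz inequality gives
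\begin{equation}\label{eq:quad}
\EE\bigl[\ip{s,g}^2\,s^\top As\bigr]\le B\tr(A)\norm g^2 .
\end{equation}

This argument does not extend to $\cC_\tau$. The function $\phi(x)=\log\sum_ie^{x_i}$ lies in $\cC_1$. For $d\ge2$ and $t=4\log d$, it satisfies $R_0(te_i)\ge\log d$ for every $i$. Hence any bound $R_0(z)\le\frac12z^\top Az$ requires $\tr(A)\ge d/(8\log d)$. We need a larger family of majorants than quadratic forms, and a condition on $s$ that matches this family.

\subsection{Sub-Gaussian Variance and Sub-Gaussian Index}

Our results are stated in terms of two quantities, neither of which refers to an objective.

\begin{definition}[Sub-Gaussian Variance]
For a random vector $X$, let
\[
V(X)=\inf\sum_ip_i\sg{X_i}^2 .
\]
The infimum is over all ways to write the law of $X$ as a countable mixture of the laws of random vectors $X_i$, with weights $p_i$.
\end{definition}

\begin{definition}[Sub-Gaussian Index]
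A \emph{rescaling} of a random direction $s$ is a vector $Y=w(s)s$, where $w$ is a measurable real function. Let
\[
\kappa(s)=\inf\bigl\{\sg{Y}^2:\ Y\text{ is a rescaling of }s,\ \EE YY^\top\succeq I\bigr\}.
\]
\end{definition}

We have $V(tX)=t^2V(X)$ and $\kappa(s)\ge1$. Gaussian, spherical, and Rademacher directions all have $\kappa=\cO(1)$. A rescaling may vanish on part of the space, so a method is allowed to discard some of the directions that it draws.

\section{Convex Majorants for Nonconvex Functions}

The following functions will replace the quadratic forms of unit trace.

\begin{definition}
A \emph{convex model} is an even function $F\in\cC_1$ with $F(0)=0$. A norm $N$ on $\RR^d$ is \emph{normalized} if $\EE N(G)\le1$.
\end{definition}

A convex model is nonnegative and has zero gradient at the origin. We construct the majorant in three steps; all proofs are in the appendices. First, Jensen's inequality is nearly an equality on $\cH_1$ for strongly log-concave laws.

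\begin{lemma}\label{lem:jensen}
Let $\phi\in\cH_1$, and let $X$ have a log-concave density with respect to the law of $G$. Then $|\EE\phi(X)-\phi(\EE X)|\le\frac12$.
\end{lemma}

Second, we look for a convex majorant of $|R_x|$ with the least Gaussian mean. The optimality conditions of a smoothed version of this problem split the Gaussian law into pieces to which Lemma~\ref{lem:jensen} applies. This gives a majorant for one scale.

\begin{lemma}\label{lem:scale}
Let $\phi\in\cH_1$, $x\in\RR^d$, and $t>0$. There is an even convex function $H\ge|R_x|$ with $\EE H(tG)\le6t^2$.
\end{lemma}

Third, a sublevel set of $H$ defines a normalized norm, and norms from all scales can be merged at constant cost.

\begin{lemma}\label{lem:glue}
For any normalized norms $N_k$, $k\in\mathbb Z$, there is a convex model $F$ such that $F(z)\ge c\,4^k$ whenever $N_k(z)>2^k$.
\end{lemma}

\begin{theorem}\label{thm:major}
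Let $\phi$ satisfy Assumption~\ref{ass:trace}. For every $x\in\RR^d$ there is a convex model $F$ such that
\[
\bigl|\phi(x+z)-\phi(x)-\ip{\nabla\phi(x),z}\bigr|\le C\tau F(z)\qquad\text{for all }z\in\RR^d .
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:major} is deterministic, and $F$ depends only on $\phi$ and $x$. It therefore applies to any rule for choosing the step, including rules in which the step length depends on the direction and on the oracle errors.
\end{remark}

\section{The Cost of a Random Step}

We next compute the largest expectation of a convex model under a given law. The upper bound follows from the majorizing measure theorem.

\begin{lemma}\label{lem:upper}
For every convex model $F$ and random vector $Y$, we have $(\EE F(Y)^4)^{1/4}\le C\sg{Y}^2$. Consequently, $\EE F(X)\le CV(X)$ for every random vector $X$.
\end{lemma}

For the lower bound, we show that a single normalized norm detects all the mass that keeps a law from being sub-Gaussian at a given scale.

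\begin{lemma}\label{lem:trim}
For every random vector $X$ and every $t>0$, there is a normalized norm $N\ge\norm{\cdot}/(3\sqrt d)$ such that
\[
\EE\Bigl[\one\{N(X)\le t\}\exp\Bigl(\frac{\ip{v,X}^2}{36t^2}\Bigr)\Bigr]\le3\qquad\text{for all unit vectors }v.
\]
\end{lemma}

\begin{theorem}\label{thm:cost}
For every random vector $X$ in $\RR^d$ and every $\tau>0$,
\begin{equation}\label{eq:cost}
c\,\tau V(X)\ \le\ \sup_{\phi\in\cC_\tau,\,x}\EE R_x(X)\ \le\ \sup_{\phi\in\cH_\tau,\,x}\EE|R_x(X)|\ \le\ C\,\tau V(X).
\end{equation}
Moreover, if $V(X)<\infty$, then for all $\phi\in\cH_\tau$ and $x\in\RR^d$,
\begin{equation}\label{eq:center}
\EE\,\phi(x+X-\EE X)\le\phi(x)+C\tau V(X).
\end{equation}
\end{theorem}

Theorem~\ref{thm:cost} gives the price of replacing a gradient step by a sketched step.

\begin{corollary}\label{cor:sketch}
Let $\EE SS^\top=I$ and $\EE\norm{S}_F^4<\infty$, and put $K(S)=\sup_{\norm u=1}V(SS^\top u-u)$. For all $\tau,\eta>0$, the supremum of
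\[
\frac{\EE\,\phi(x-\eta SS^\top g)-\phi(x-\eta g)}{\tau\eta^2\norm g^2},\qquad g=\nabla\phi(x)\ne0,
\]
over $x$ and $\phi\in\cH_\tau$ lies between $cK(S)$ and $CK(S)$. The same holds over $\cC_\tau$.

In particular, under Assumptions~\ref{ass:trace} and~\ref{ass:L}, a sketched step with $\eta\le c/(L+\tau K(S))$ lowers $\phi$ by at least $\eta\norm g^2/2$ in expectation. If $\eta\tau K(S)>C$, it raises some $\phi\in\cC_\tau$ in expectation at some point.
\end{corollary}

\begin{corollary}\label{cor:examples}
The following bounds hold for $S\in\RR^{d\times\ell}$.
\begin{enumerate}
\item[(i)] If the columns are independent copies of $Y/\sqrt\ell$, with $\EE YY^\top=I$ and $\sg Y^2\le\kappa$, then $K(S)\le C\kappa\log(2\kappa)/\ell$.
\item[(ii)] If $S=DS_0$, where $S_0$ has unit rows and $D$ is an independent diagonal matrix of independent uniform signs, then $K(S)\le C$.
\item[(iii)] If the rows are independent and uniform on $\{\pm e_1,\dots,\pm e_\ell\}$ (CountSketch) and $d>\ell$, then $K(S)\ge1/(16\log(64\ell))$.
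\end{enumerate}
\end{corollary}

\begin{remark}
Part (i) covers Gaussian and Rademacher sketches. Part (ii) covers SRHT and sparse embeddings with independent signs. With exact directional derivatives, all four families considered by \citet{ye2025} thus give dimension-free descent on $\cH_\tau$. They do not gain equally from a larger sketch. On convex quadratics, the ratio in Corollary~\ref{cor:sketch} is $\cO(1/\ell)$ for both the Gaussian sketch and CountSketch, because $SS^\top u$ has covariance at most $2I/\ell$ for unit $u$. On $\cC_\tau$ it is still $\cO(1/\ell)$ for the former, but its supremum is $\Omega(1/\log(2\ell))$ for the latter.
\end{remark}

\section{Convergence Analysis for Sub-Gaussian Directions}

We now return to function values. Algorithm~\ref{alg:rfd} is the usual two-point method with a general direction law.

\begin{algorithm}[ht]
\caption{RFD with a General Direction Law}\label{alg:rfd}
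\begin{algorithmic}[1]
\STATE \textbf{Input:} point $x_0$, law of $Y$, batch size $\ell$, radius $\alpha>0$, step size $\eta>0$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Draw independent copies $Y_1,\dots,Y_\ell$ of $Y$.
\STATE Set $\displaystyle x_{t+1}=x_t-\frac{\eta}{\ell}\sum_{i=1}^\ell\frac{f(x_t+\alpha Y_i)-f(x_t-\alpha Y_i)}{2\alpha}\,Y_i$.
\ENDFOR
\STATE \textbf{Output:} $x_T$, and a point $\hat x$ chosen uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

Each summand is a direction multiplied by a scalar that depends on it. This dependence costs little.

\begin{lemma}\label{lem:product}
Let $a$ be a random scalar, with arbitrary dependence on $Y$. If $\EE a^2\le A^2$ and $\EE a^4\le BA^4$ with $B\ge1$, then $V(aY)\le CA^2\log(2B)\sg Y^2$.
\end{lemma}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{ass:trace}--\ref{ass:noise} hold. Suppose that $\Sigma=\EE YY^\top\succeq I$ and $\sg Y^2\le\kappa$. Put
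\[
\eta=c\Bigl(L\norm\Sigma_2+\frac{\tau\kappa\log(2\kappa)}{\ell}\Bigr)^{-1},\qquad b=C\kappa\tau\alpha+\frac{\sigma}{\alpha}.
\]
Then Algorithm~\ref{alg:rfd} satisfies
\[
\EE\norm{\nabla\phi(\hat x)}^2\le\frac{4\Delta_0}{\eta T}+3b^2 .
\]
If Assumption~\ref{ass:PL} also holds, then
\[
\EE\,\phi(x_T)-\phi^*\le\Bigl(1-\frac{\eta\mu}{2}\Bigr)^T\Delta_0+\frac{3b^2}{2\mu}.
\]
\end{theorem}

\begin{corollary}\label{cor:queries}
In Theorem~\ref{thm:conv}, let $\sigma=0$ and put $\Lambda=\ell L\norm\Sigma_2+\tau\kappa\log(2\kappa)$. If $\alpha\le c\epsilon/(\kappa\tau)$, then $\EE\norm{\nabla\phi(\hat x)}^2\le\epsilon^2$ after
\[
Q=\cO\bigl(\ell+\Lambda\Delta_0/\epsilon^2\bigr)
\]
queries. Under Assumption~\ref{ass:PL}, if $\epsilon\le\Delta_0$, $0<\delta<1$, and $\alpha\le c\sqrt{\mu\epsilon\delta}/(\kappa\tau)$, then $\phi(x_T)-\phi^*\le\epsilon$ with probability at least $1-\delta$ after
\[
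Q=\cO\Bigl(\frac{\Lambda}{\mu}\log\frac{2\Delta_0}{\epsilon\delta}\Bigr)
\]
queries. For $\ell=1$, we have $\Lambda=\cO(\tau\kappa\log(2\kappa))$.
\end{corollary}

\begin{remark}
For bounded $\kappa$, the second bound is $\cO((\ell L+\tau)\mu^{-1}\log\frac{2\Delta_0}{\epsilon\delta})$. This has the form that \citet{ye2025} prove for quadratics. It has no term $dL/\mu$, and it needs neither convexity nor a Lipschitz Hessian. For Gaussian directions and $\ell=1$, both rates are due to \citet{akiyama2026}. The order $\tau\Delta_0/\epsilon^2$ cannot be improved in high dimension \citep{peng2026}.
\end{remark}

\section{Necessity of the Sub-Gaussian Condition}

Corollary~\ref{cor:sketch} concerns one step of one method. It leaves open whether line searches, momentum, or combinations of several directions can compensate for a large index. We now bound what any such method can do.

Call $s$ \emph{radially isotropic} if $s\ne0$ almost surely and $\EE[ss^\top/\norm s^2]=I/d$. Every law without an atom at the origin that is invariant under coordinate permutations and sign changes has this property.

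\begin{theorem}\label{thm:lower}
Let $s$ be radially isotropic, and let $s_1,\dots,s_n$ be independent copies, where $1\le n\le c\,\kappa(s)^{1/4}$. There is a deterministic function $\phi\in\cC_1$ with the following properties. It has a minimizer of norm one, $\phi(0)-\phi^*=1/240$, and the PL condition holds with $\mu=1/120$. With probability at least $4/5$, every $x\in\operatorname{span}(s_1,\dots,s_n)$ satisfies
\[
\phi(x)-\phi^*\ge\tfrac34\bigl(\phi(0)-\phi^*\bigr)\qquad\text{and}\qquad\norm{\nabla\phi(x)}>\tfrac1{140}.
\]
\end{theorem}

The theorem applies even to a method that knows $\phi$ and minimizes it exactly over the span. Together with Theorem~\ref{thm:conv}, it gives the characterization.

\begin{corollary}\label{cor:iff}
For each $d$, let $s^{(d)}$ be a radially isotropic direction in $\RR^d$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\sup_d\kappa(s^{(d)})<\infty$.
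\item[(b)] There are a constant $B$ and rescalings $Y^{(d)}$ of $s^{(d)}$ with the following property for all $d,\tau,\Delta_0,\epsilon$. With exact values, $\ell=1$, and suitable $\eta,\alpha$, Algorithm~\ref{alg:rfd} attains $\EE\norm{\nabla\phi(\hat x)}^2\le\epsilon^2$ in $\lceil B\tau\Delta_0/\epsilon^2\rceil$ iterations on every $\phi\in\cH_\tau$ with initial gap at most $\Delta_0$.
\item[(c)] There is an integer $n$ with the following property for all $d$ and all $\phi\in\cC_1$ with $\phi(0)-\phi^*\le1$. With probability at least $1/2$, the span of $n$ independent copies of $s^{(d)}$ contains a point with $\norm{\nabla\phi(x)}\le1/140$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:iid}
Let $s^{(d)}$ have independent coordinates distributed as a fixed symmetric variable $\xi$, with $\EE\xi^2=1$ and $\PP(\xi=0)=0$. The statements of Corollary~\ref{cor:iff} hold if and only if $\EE e^{\lambda\xi^2}<\infty$ for some $\lambda>0$.
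\end{corollary}

For example, Laplace coordinates are dimension-free on convex quadratics by \eqref{eq:quad}. On $\cC_1$, no method confined to the span of such directions is dimension-free.

\begin{remark}
Radial isotropy cannot simply be dropped from Theorem~\ref{thm:lower}. For $s=G+\lambda e_1$ with $d\ge2$, the difference of two samples is a centered Gaussian vector. However, any rescaling with $\EE YY^\top\succeq I$ satisfies, for every $\delta>0$,
\[
1\le\EE\ip{e_2,Y}^2\le\sg Y^2\Bigl(\delta^2+\sqrt{2\,\PP(|\ip{e_2,s}|>\delta|\ip{e_1,s}|)}\Bigr).
\]
Hence $\kappa(s)\to\infty$ as $\lambda\to\infty$.
\end{remark}

\section{Conclusion}

Under a pointwise trace-norm bound, every Taylor remainder has a convex majorant of comparable trace. As a result, the worst-case cost of a random step is its sub-Gaussian variance, up to constants. A radially isotropic direction law supports a dimension-free method within its span exactly when its sub-Gaussian index is bounded.

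The one-step bounds are tight up to universal constants. The bounds for a whole run determine only when the cost is bounded: the lower bound grows as $\kappa^{1/4}$ and the upper bound as $\kappa\log(2\kappa)$. We have not determined the sharp dependence on $\kappa$, nor a characterization for laws that are not radially isotropic.

\appendix

\section{Proof of Lemmas}

Lemmas~\ref{lem:caff}--\ref{lem:cond} are collected in Appendix~\ref{app:other}. They do not depend on the other results.

\subsection{Proof of Lemma~\ref{lem:jensen}}

Convolution with a symmetric mollifier preserves $\cH_1$ and approximates $\phi$ uniformly, so we may assume that $\phi$ is smooth. By Lemma~\ref{lem:caff}, we may write $X=T(B_1)$, where $T$ is $1$-Lipschitz and $B$ is a standard Brownian motion. The martingale $M_t=\EE[T(B_1)\mid B_t]$ satisfies $dM_t=\Gamma_t\,dB_t$, where $\Gamma_t=\EE[\nabla T(B_1)\mid B_t]$ has $\norm{\Gamma_t}_2\le1$. Since $\nabla\phi$ grows at most linearly, It\^o's formula gives
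\[
\EE\phi(X)-\phi(\EE X)=\frac12\int_0^1\EE\tr\bigl(\nabla^2\phi(M_t)\Gamma_t\Gamma_t^\top\bigr)\,dt .
\]
The trace is at most $\norm{\nabla^2\phi(M_t)}_*\norm{\Gamma_t}_2^2\le1$ in absolute value. \qed

\subsection{Proof of Lemma~\ref{lem:scale}}

The function $R(z)=R_x(tz)/t^2$ lies in $\cH_1$ and has $R(0)=0$ and $\nabla R(0)=0$. It suffices to find an even convex $H\ge|R|$ with $\EE H(G)\le6$.

\emph{Step 1: the Gaussian mean of $|R|$.} Estimates of this type also appear in \citet{akiyama2026}. Let $r(z)=\EE R(z+G)-R(z)$. Lemma~\ref{lem:jensen} gives $|r|\le\frac12$, and $\nabla r$ is $2$-Lipschitz. For a unit vector $v$ and $h=1/\sqrt2$,
\[
|\ip{\nabla r(0),v}|\le\frac{|r(hv)-r(-hv)|}{2h}+h\le\sqrt2 .
\]
Hence $\norm{\EE\nabla R(G)}^2\le2$. Two applications of the Gaussian Poincar\'e inequality give
\[
\EE\norm{\nabla R(G)}^2\le2+\EE\norm{\nabla^2R(G)}_F^2\le3,\qquad\EE R(G)^2\le\tfrac14+3 .
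\]
Therefore $\EE|R(G)|\le2$.

\emph{Step 2: finitely many points.} Fix $z_1,\dots,z_n$. Since $|R|$ is nonnegative and locally Lipschitz, there is a finite $\beta$ such that
\begin{equation}\label{eq:beta}
|R(z_i)|\le|R(m)|+\beta\norm{m-z_i}\qquad\text{for all $i$ and all }m\in\RR^d .
\end{equation}
For $\delta>0$ and slopes $h=(h_1,\dots,h_n)\in(\RR^d)^n$, define
\[
l_i(z)=|R(z_i)|+\ip{h_i,z-z_i},\qquad H_h=\delta\log\sum_ie^{l_i/\delta},\qquad p_i=e^{(l_i-H_h)/\delta}.
\]
For every $h$, the function $H_h$ is convex and $H_h(z_i)\ge|R(z_i)|$. The functions $p_i$ are positive and log-concave, and they sum to one. The entropy bound $-\sum_ip_i\log p_i\le\log n$ gives $H_h\le\sum_ip_il_i+\delta\log n$.

Choose $h$ to minimize the smooth function $\EE H_h(G)+\frac\delta2\sum_i\norm{h_i}^2$. This function is coercive because $\EE H_h(G)\ge-\norm{h_1}\norm{z_1}$. Put $w_i=\EE p_i(G)$ and $m_i=\EE[p_i(G)G]/w_i$. The first-order conditions are
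\[
w_i(m_i-z_i)=-\delta h_i .
\]
Using them and \eqref{eq:beta}, we obtain
\[
\EE[p_i(G)l_i(G)]=w_i|R(z_i)|-\delta\norm{h_i}^2
\le w_i|R(m_i)|+\delta\bigl(\beta\norm{h_i}-\norm{h_i}^2\bigr)
\le w_i|R(m_i)|+\frac{\delta\beta^2}4 .
\]
Lemma~\ref{lem:jensen}, applied to the density $p_i/w_i$, gives $w_i|R(m_i)|\le\EE[p_i(G)|R(G)|]+w_i/2$. Summing over $i$,
\[
\EE H_h(G)\le\EE|R(G)|+\tfrac12+\delta\bigl(n\beta^2/4+\log n\bigr).
\]
This is at most $3$ for small $\delta$.

\emph{Step 3: all points.} Take increasing finite symmetric sets $Z_j\ni0$ with dense union. Let $H_j$ be the function from Step~2 for $Z_j$, and put $\bar H_j(z)=H_j(z)+H_j(-z)$. Then $\bar H_j$ is even and convex, and $\bar H_j\ge2H_j(0)\ge0$. Also $\bar H_j\ge|R|$ on $Z_j$, and $\EE\bar H_j(G)\le6$.

A convex function is bounded at $z$ by its average over the unit ball around $z$. Since the $\bar H_j$ are nonnegative with bounded Gaussian means, they are locally uniformly bounded. A subsequence therefore converges locally uniformly to an even convex function $H$. Continuity gives $H\ge|R|$, and Fatou's lemma gives $\EE H(G)\le6$. \qed

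\subsection{Proof of Lemma~\ref{lem:glue}}

The norms $N_k'=\frac14\sum_{j\ge k}2^{-(j-k)/2}N_j$ are finite by \eqref{eq:dual}, and they are normalized. Let $M_k$ be the norm that Lemma~\ref{lem:smooth} assigns to $N_k'$, and put $r_k(z)=M_k(z)/2^k$. We have $N_k'\ge N_k/4$, and $N_k'\ge2^{-(j-k)/2}N_j'$ for $j\ge k$. Therefore
\begin{equation}\label{eq:rk}
\frac{N_k(z)}{8\cdot2^k}\le r_k(z)\le\frac{\norm z}{2^k},\qquad r_k(z)\ge\tfrac12\,2^{(j-k)/2}r_j(z)\quad(j\ge k).
\end{equation}

Fix a smooth convex function $\varphi$ with $\varphi=0$ on $(-\infty,\frac1{32}]$ and $\varphi'=1$ on $[\frac1{16},\infty)$. Let $F_k=4^k\varphi(r_k)$. This function is smooth, even, and convex, and Lemma~\ref{lem:smooth} gives
\[
\tr\nabla^2F_k=\varphi''(r_k)\norm{\nabla M_k}^2+2^k\varphi'(r_k)\tr\nabla^2M_k\le\frac{C}{r_k}
\]
where $r_k\ge\frac1{32}$. Elsewhere $F_k$ vanishes. Fix $z$, and let $j$ be the largest index with $r_j(z)\ge\frac1{32}$, if there is one. By \eqref{eq:rk}, $1/r_k(z)\le64\cdot2^{-(j-k)/2}$ for all $k\le j$. Hence $\sum_k\tr\nabla^2F_k(z)\le C_0$ for a universal constant $C_0$.

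The series $\sum_kF_k$ converges locally uniformly, because $0\le F_k(z)\le2^k\norm z$ and $F_k(z)=0$ when $2^k>32\norm z$. Its sum is convex with distributional Laplacian at most $C_0$, so it lies in $\cC_{C_0}$. Thus $F=C_0^{-1}\sum_kF_k$ is a convex model. If $N_k(z)>2^k$, then $r_k(z)\ge\frac18$, and so $F(z)\ge4^k/(16C_0)$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

For $t>0$, Lemma~\ref{lem:jensen} applied to $F(3t\,\cdot)/(9t^2)$ gives $\EE F(3tG)\le9t^2/2$. By Lemma~\ref{lem:norm}, there is a normalized norm $N_t$ such that $N_t(z)\le t$ implies $F(z)\le9t^2$. Apply Lemma~\ref{lem:tal} to the dual unit ball of $N_t$, whose radius is bounded by \eqref{eq:dual}. For $y\ge0$ and $t=C(1+y)\sg Y$, we get
\[
\PP\bigl(F(Y)>9t^2\bigr)\le\PP\bigl(N_t(Y)>t\bigr)\le2e^{-y^2}.
\]
Integrating this tail proves the first claim. The second follows by applying the first to each component of a mixture. \qed

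\subsection{Proof of Lemma~\ref{lem:trim}}

Let $Z=X\,\one\{\norm X\le3t\sqrt d\}$. For a probability measure $\pi$ on the unit sphere and a measurable $q:\RR^d\to[0,1]$, define
\[
\Phi_\pi(z)=\int\exp\Bigl(\frac{\ip{v,z}^2}{36t^2}\Bigr)d\pi(v),\qquad
J(q,\pi)=\EE\bigl[q(X)\Phi_\pi(Z)+3(1-q(X))\bigr].
\]
The functions $q$ form a weak-$*$ compact convex subset of $L^\infty$ of the law of $X$. The measures $\pi$ form a weakly compact convex set. Since $Z$ is bounded, $J$ is affine and continuous in each argument. By the minimax theorem \citep{sion1958}, there is a saddle point $(q,\pi)$, in which $q$ minimizes and $\pi$ maximizes.

Minimality forces $q(X)=1$ almost surely on $\{\Phi_\pi(Z)<3\}$. Comparing $\pi$ with the point mass at a unit vector $v$ gives
\[
\EE\Bigl[q(X)\exp\Bigl(\frac{\ip{v,Z}^2}{36t^2}\Bigr)\Bigr]\le J(q,\pi)\le J(0,\pi)=3 .
\]
The function $\Phi_\pi$ is even and convex, and $\EE\Phi_\pi(3tG)=\sqrt2$. Let $N$ be the norm given by Lemma~\ref{lem:norm}. If $N(X)\le t$, then $Z=X$ and $\Phi_\pi(Z)\le2\sqrt2<3$. Hence $q(X)=1$ almost surely on this event, which proves the lemma. \qed

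\subsection{Proof of Lemma~\ref{lem:product}}

By homogeneity, assume that $A=\sg Y=1$. Let $E_0=\{|a|\le1\}$ and $E_k=\{2^{k-1}<|a|\le2^k\}$ for $k\ge1$. Put $p_k=\PP(E_k)$. Lemma~\ref{lem:cond} with $\nu=2^k$ and $m=2$ gives
\[
V(aY)\le\sum_k4^kp_k\log_2\frac4{p_k}\le\sum_k(3k+2)\bigl(4^kp_k+2^{-k}\bigr).
\]
The last step treats the cases $p_k\ge8^{-k}$ and $p_k<8^{-k}$ separately, and uses that $p\log_2(4/p)$ increases on $(0,1]$. The moment assumptions give $\sum_k4^kp_k\le5$ and $\sum_k16^kp_k\le17B$. For $k>\log_2B$ we have $k4^{-k}\le1/B$. Hence $\sum_kk4^kp_k\le5\log_2B+17$, and the claim follows. \qed

\section{Proof of Theorems and Corollaries}

\subsection{Proof of Theorem~\ref{thm:major}}

Divide $\phi$ by $\tau$, so that $\tau=1$. For $k\in\mathbb Z$, apply Lemma~\ref{lem:scale} at scale $3\cdot2^k$, and then Lemma~\ref{lem:norm}. This gives a normalized norm $N_k$ with
\[
N_k(z)\le2^k\ \Longrightarrow\ |R_x(z)|\le108\cdot4^k .
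\]
Let $F$ be the convex model from Lemma~\ref{lem:glue}. If $R_x(z)\ne0$, choose $k$ with $108\cdot4^k<|R_x(z)|\le432\cdot4^k$. Then $N_k(z)>2^k$, so $F(z)\ge c\,4^k\ge c\,|R_x(z)|/432$. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}

The last inequality in \eqref{eq:cost} follows from Theorem~\ref{thm:major} and Lemma~\ref{lem:upper}. The middle one is immediate.

For the first inequality, fix $k_0\in\mathbb Z$, and let $U_{k_0}$ be the whole probability space. Given an event $U_k$ of positive probability, apply Lemma~\ref{lem:trim} with $t=2^k$ to the law of $X$ conditioned on $U_k$. Call the resulting norm $N_k$, and set
\[
E_k=U_k\cap\{N_k(X)\le2^k\},\qquad U_{k+1}=U_k\setminus E_k .
\]
Stop if $U_k$ is null. Choose any norm $N_k$ that is still undefined to be an arbitrary normalized norm, and let $F$ be given by Lemma~\ref{lem:glue}.

On $U_{k+1}$ we have $F(X)\ge c\,4^k$. Since $F(X)$ is finite, the events $E_k$ partition the space up to a null set. Summing a geometric series also gives $\sum_{k>k_0}4^k\one_{U_k}\le CF(X)$. By Lemma~\ref{lem:cond} with $\nu^2=36\cdot4^k$ and $m=3\PP(U_k)$,
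\[
V(X)\le\sum_{k\ge k_0}\PP(E_k)\sg{X\mid E_k}^2\le216\sum_{k\ge k_0}4^k\PP(U_k)\le216\cdot4^{k_0}+C\,\EE F(X).
\]
Letting $k_0\to-\infty$, we obtain
\begin{equation}\label{eq:Vdual}
V(X)\le C\sup\{\EE F(X):\ F\text{ is a convex model}\}.
\end{equation}
The function $\phi=\tau F$ lies in $\cC_\tau$ and has $R_0=\tau F$. This proves \eqref{eq:cost}.

For \eqref{eq:center}, let $F$ be the model from Theorem~\ref{thm:major}. The linear term of the Taylor expansion has mean zero. Evenness, convexity, and Lemma~\ref{lem:upper} give
\[
\EE F(X-\EE X)\le\tfrac12\EE F(2X)+\tfrac12F(2\EE X)\le\EE F(2X)\le CV(X).
\]
This bounds the remainder. \qed

\subsection{Proof of Corollary~\ref{cor:sketch}}

For a unit vector $u$, let $\xi_u=SS^\top u-u$, which has mean zero. The moment assumption and \eqref{eq:Vdual} show that $K(S)<\infty$, since $F(z)\le\norm z^2/2$ for every convex model. The upper bound is \eqref{eq:center} at the point $x-\eta g$, with $X=-\eta\norm g\,\xi_{g/\norm g}$.

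For the lower bound, take a convex model $F$ and put
\[
\phi(x)=\tau F(x+\eta u)+\ip{u-\tau\nabla F(\eta u),x}.
\]
Then $\phi\in\cC_\tau$, $\nabla\phi(0)=u$, and $\EE\phi(-\eta SS^\top u)-\phi(-\eta u)=\tau\EE F(\eta\xi_u)$. Take the supremum over $F$ and $u$, and use \eqref{eq:Vdual}.

The two claims about step sizes follow, respectively, from $\phi(x-\eta g)\le\phi(x)-\eta(1-L\eta/2)\norm g^2$ and, for convex $\phi$, from $\phi(x-\eta g)\ge\phi(x)-\eta\norm g^2$. \qed

\subsection{Proof of Corollary~\ref{cor:examples}}

Fix a unit vector $u$ and write $\xi=SS^\top u-u$. For (i) and (ii), by \eqref{eq:Vdual} it suffices to bound $\EE F(\xi)$ for every convex model $F$.

(i) The vector $\xi$ is a sum of $\ell$ independent centered copies of $\ip{Y,u}Y/\ell$. Apply \eqref{eq:center} with $\phi=F$ once for each summand. Lemma~\ref{lem:product} then gives
\[
\EE F(\xi)\le C\,V(\ip{Y,u}Y)/\ell\le C\kappa\log(2\kappa)/\ell .
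\]

(ii) We use the standard decoupling argument. Condition on $S_0$, with rows $r_j$, and let $\varepsilon_j$ be the signs in $D$. Then $\xi_j=\varepsilon_j\sum_{k\ne j}\ip{r_j,r_k}\varepsilon_ku_k$. For a uniformly random subset $I$ of the coordinates, put
\[
a_I=\sum_{k\in I}\varepsilon_ku_kr_k,\qquad\xi^I_j=\one\{j\notin I\}\,\varepsilon_j\ip{r_j,a_I}.
\]
We have $\xi=4\EE_I\xi^I$. Given $I$ and the signs indexed by $I$, the coordinates of $\xi^I$ are independent, symmetric, and bounded by $\norm{a_I}$. Its conditional sub-Gaussian norm is therefore at most $C\norm{a_I}$. By Jensen's inequality and Lemma~\ref{lem:upper}, $\EE F(\xi)\le\EE F(4\xi^I)\le C\,\EE\norm{a_I}^2\le C$.

(iii) Take $u=e_1$. Then $\xi_1=0$, the other entries of $\xi$ lie in $\{0,\pm1\}$, and the number $n$ of nonzero entries is binomial with mean $m=(d-1)/\ell\ge1$. The Paley--Zygmund inequality gives $\PP(n\ge m/2)\ge1/8$.

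Consider a mixture component with squared sub-Gaussian norm less than $1/\log(64\ell)$. Under it, each entry is nonzero with probability at most $1/(32\ell)$. Markov's inequality then gives $\PP(n\ge m/2)\le1/16$ for that component. The remaining components must therefore have total weight at least $1/16$, which proves the bound. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

Condition on $x=x_t$. Let $g=\nabla\phi(x)$ and $m=(g^\top\Sigma g)^{1/2}\ge\norm g$. Write
\[
a=\frac{f(x+\alpha Y)-f(x-\alpha Y)}{2\alpha}=\ip{g,Y}+e .
\]
By Theorem~\ref{thm:major}, $|e|\le(C\tau F(\alpha Y)+\sigma)/\alpha$ for a convex model $F$. Lemma~\ref{lem:upper} gives $(\EE e^4)^{1/4}\le b$. With $A=m+b$, it follows that $\EE a^2\le A^2$ and $\EE a^4\le C\kappa^2A^4$. Lemma~\ref{lem:product} now yields
\[
V(aY)\le C\kappa\log(2\kappa)A^2 .
\]

The mean $\bar g=\EE[aY]$ satisfies $\ip{g,\bar g}\ge m^2-mb$ and $\norm{\bar g}^2\le\norm\Sigma_2A^2$ by the Cauchy--Schwarz inequality. The point $x_{t+1}$ equals $x-\eta\bar g$ plus $\ell$ independent centered copies of $-\eta aY/\ell$. Applying \eqref{eq:center} to these one at a time, and then using $L$-smoothness, we get
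\begin{align*}
\EE\,\phi(x_{t+1})&\le\phi(x-\eta\bar g)+\frac{C\tau\eta^2}{\ell}V(aY)\\
&\le\phi(x)-\eta(m^2-mb)+C\eta^2\Bigl(L\norm\Sigma_2+\frac{\tau\kappa\log(2\kappa)}\ell\Bigr)A^2 .
\end{align*}
For a small enough constant in the step size, the last term is at most $\eta A^2/8\le\eta(m^2+b^2)/4$. Since $mb\le(m^2+b^2)/2$,
\[
\EE[\phi(x_{t+1})\mid x_t]\le\phi(x_t)-\frac\eta4\norm{\nabla\phi(x_t)}^2+\frac{3\eta}4b^2 .
\]
Summing over $t$ proves the first claim. Under Assumption~\ref{ass:PL}, the expected gaps $\delta_t=\EE\phi(x_t)-\phi^*$ satisfy $\delta_{t+1}\le(1-\eta\mu/2)\delta_t+3\eta b^2/4$. Iterating proves the second. \qed

\subsection{Proof of Corollary~\ref{cor:queries}}

We have $Q=2\ell T$ and $\ell/\eta=\cO(\Lambda)$. For the first claim, take $T=\lceil8\Delta_0/(\eta\epsilon^2)\rceil$; the condition on $\alpha$ gives $3b^2\le\epsilon^2/2$. For the second, take $T=\lceil\frac2{\eta\mu}\log\frac{2\Delta_0}{\epsilon\delta}\rceil$. The expected gap is then at most $\epsilon\delta$, and Markov's inequality applies. The last claim follows from $L\le\tau$ and $\norm\Sigma_2\le\kappa$. \qed

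\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\kappa=\kappa(s)$, and replace each direction by $\sqrt d\,s/\norm s$. This leaves the span unchanged, and every rescaling of the new direction is a rescaling of the old one. Now $\norm s^2=d$ and $\EE ss^\top=I$, so $\kappa\le\sg s^2\le2d$. For small enough $c$, the hypothesis on $n$ therefore implies $d\ge40n^2$.

\emph{Step 1: a direction that the sub-Gaussian part misses.} Let $t=2560\,n^{3/2}$, and let $N$ be the norm from Lemma~\ref{lem:trim} for $s$ and $t$. The rescaling $Y=s\,\one\{N(s)\le t\}$ satisfies $\EE\exp(\ip{v,Y}^2/(36t^2))\le4$ for all unit $v$. Hence $\sg Y^2\le72t^2$. Let $\lambda$ be the least eigenvalue of $\EE YY^\top$, with unit eigenvector $u$. The definition of $\kappa$ gives $\lambda\le72t^2/\kappa$. Thus $n\lambda\le Cn^4/\kappa$, and for small enough $c$,
\begin{equation}\label{eq:lambda}
5\sqrt{n\lambda}\le\tfrac1{320}.
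\end{equation}

\emph{Step 2: the span avoids a cone around $u$.} We claim that, with probability at least $4/5$,
\begin{equation}\label{eq:cone}
\ip{u,x}\le N(x)/16\qquad\text{for all }x\in\operatorname{span}(s_1,\dots,s_n).
\end{equation}
The Gram matrix $\Gamma$ of the directions satisfies $\EE\norm{\Gamma/d-I}_F^2\le n^2/d\le1/40$. Therefore $\Gamma\succeq dI/2$ with probability at least $9/10$. On this event, consider $x=\sum_ia_is_i$ with $N(x)=1$. Since $\norm x\le3\sqrt d$, we have $\norm a\le5$.

Let $v_i$ be the subgradient of $N$ at $s_i$ of least Euclidean norm. Then $\ip{v_i,s_i}=N(s_i)$ and $|\ip{v_i,\cdot}|\le N$. Put $\rho_i=(\sum_{j\ne i}\ip{v_i,s_j}^2)^{1/2}$. Independence and \eqref{eq:dual} give $\EE[\rho_i^2\mid s_i]\le\pi n/2$. Taking the inner product of $x$ with $v_i$ shows that $|a_i|N(s_i)\le1+5\rho_i$. We use this for the indices with $N(s_i)>t$, and the Cauchy--Schwarz inequality for the others. This gives
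\[
\ip{u,x}\le W:=5\Bigl(\sum_i\ip{u,s_i}^2\one\{N(s_i)\le t\}\Bigr)^{1/2}+\frac1t\sum_i(1+5\rho_i)|\ip{u,s_i}| .
\]
The variable $W$ does not depend on $x$. By \eqref{eq:lambda}, $\EE W\le5\sqrt{n\lambda}+8n^{3/2}/t\le1/160$. Hence $W\le1/16$ with probability at least $9/10$, and \eqref{eq:cone} follows by homogeneity.

\emph{Step 3: the objective.} Apply Lemma~\ref{lem:smooth} to the normalized norm $(N+|\ip{u,\cdot}|)/2$. We obtain a norm $M$ with $4M\ge N+|\ip{u,\cdot}|$ and $M^2\in\cC_{24}$. Define
\[
m(x)=\sqrt{1+M(x)^2},\qquad h(x)=\tfrac12m(x)-\ip{u,x},\qquad\phi(x)=\tfrac1{60}\max\{h(x),0\}^2 .
\]
The function $m$ is convex, with $\norm{\nabla m}\le1$ and $\tr\nabla^2m\le12/m$. Hence $h$ is convex, $\frac12\le\norm{\nabla h}\le\frac32$, $h\le\frac92m$, and $\tr\nabla^2h\le6/m$. Consequently $\phi$ is convex with a locally Lipschitz gradient, and almost everywhere
\[
\tr\nabla^2\phi\le\tfrac1{30}\bigl(\tfrac94+27\bigr)<1 .
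\]
Thus $\phi\in\cC_1$. Since $M(u)\le1$, we have $h(u)<0$. So $u$ is a minimizer, $\phi^*=0$, and $\phi(0)=1/240$. Also $\norm{\nabla\phi}\ge\max\{h,0\}/60$, which gives the PL condition with $\mu=1/120$.

Finally, \eqref{eq:cone} implies $\ip{u,x}\le M(x)/4$ on the span. There, the Cauchy--Schwarz inequality gives
\[
h(x)\ge\tfrac12\sqrt{1+M(x)^2}-\tfrac14M(x)\ge\tfrac{\sqrt3}4 .
\]
Hence $\phi(x)\ge\frac34\phi(0)$ and $\norm{\nabla\phi(x)}\ge\sqrt3/240>1/140$. \qed

\subsection{Proof of Corollary~\ref{cor:iff}}

If (a) holds, choose rescalings with second-moment matrix at least $I$ and uniformly bounded sub-Gaussian norm. Theorem~\ref{thm:conv} with $L=\tau$ and small $\alpha$ gives (b). If (b) holds, run the algorithm from $x_0=0$ with $\tau=\Delta_0=1$ and $\epsilon=1/280$. Its output lies in the span of the sampled directions, so Markov's inequality gives (c). If (c) holds, Theorem~\ref{thm:lower} forces $c\,\kappa(s^{(d)})^{1/4}<n$ for every $d$, which is (a). \qed

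\subsection{Proof of Corollary~\ref{cor:iid}}

The directions are radially isotropic by symmetry. If $\xi$ is sub-Gaussian, independence gives $\sg{s^{(d)}}\le C\sg\xi$, so (a) holds.

Conversely, suppose that for every $d$ some rescaling $Y=w(s)s$ of $s=s^{(d)}$ has $\EE YY^\top\succeq I$ and $\sg Y^2\le K$. In this proof, subscripts denote coordinates. We have $\EE\norm Y^2\ge d$ and $\EE\norm Y^4\le2K^2d^2$. The Paley--Zygmund and Markov inequalities give
\[
\PP\bigl(\norm Y^2\ge d/2\bigr)\ge\frac1{8K^2},\qquad
\PP\Bigl(\frac1d\sum_ie^{Y_i^2/K}>32K^2\Bigr)\le\frac1{16K^2}.
\]
Also $\PP(\norm s^2\le2d)\to1$. When $\norm Y^2\ge d/2$ and $\norm s^2\le2d$, we have $w(s)^2\ge1/4$. Hence $d^{-1}\sum_ie^{s_i^2/(4K)}\le32K^2$ with probability at least $1/(16K^2)-o(1)$. If $\EE e^{\xi^2/(4K)}$ were infinite, this average would tend to infinity in probability by the law of large numbers. Therefore the expectation is finite. \qed

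\section{Other Useful Lemmas}\label{app:other}

\begin{lemma}[\citealp{caffarelli2000}]\label{lem:caff}
A probability measure with a log-concave density with respect to the law of $G$ is the law of $T(G)$ for some $1$-Lipschitz map $T:\RR^d\to\RR^d$.
\end{lemma}

\begin{lemma}[\citealp{talagrand1987}; see \citealp{vershynin2018}, Theorems 8.5.5 and 8.6.1]\label{lem:tal}
Let $\mathcal T\subset\RR^d$ be bounded, let $\sg Y<\infty$, and let $y\ge0$. With probability at least $1-2e^{-y^2}$,
\[
\sup_{v\in\mathcal T}|\ip{v,Y}|\le C\sg Y\Bigl(\EE\sup_{v\in\mathcal T}|\ip{v,G}|+y\sup_{v\in\mathcal T}\norm v\Bigr).
\]
\end{lemma}

Centering is not needed in Lemma~\ref{lem:tal}, since multiplying $Y$ by an independent random sign changes neither side. Because $\EE|\ip{v,G}|=\sqrt{2/\pi}\,\norm v$, every normalized norm $N$ satisfies
\begin{equation}\label{eq:dual}
|\ip{v,\cdot}|\le N\ \Longrightarrow\ \norm v\le\sqrt{\pi/2}.
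\end{equation}
In particular, $N$ is $\sqrt{\pi/2}$-Lipschitz.

\begin{lemma}\label{lem:norm}
Let $t,b>0$, and let $H:\RR^d\to[0,\infty)$ be even and convex with $\EE H(3tG)\le b$. There is a normalized norm $N\ge\norm\cdot/(3\sqrt d)$ such that $N(z)\le t$ implies $H(z)\le2b$.
\end{lemma}

\begin{proof}
Let $\tilde H(z)=H(3tz)/b$. Jensen's inequality gives $\tilde H(0)\le1$. Let $N_0$ be the Minkowski functional of $\{\tilde H\le2\}$, which is a seminorm. If $N_0(z)=\rho>1$, then $2=\tilde H(z/\rho)\le\tilde H(z)/\rho+1$, so $\rho\le\tilde H(z)$. Thus $N_0\le1+\tilde H$ and $\EE N_0(G)\le2$. The norm $N=(N_0+\norm\cdot/\sqrt d)/3$ is normalized. If $N(z)\le t$, then $N_0(z/(3t))\le1$, so $H(z)\le2b$.
\end{proof}

\begin{lemma}\label{lem:smooth}
For every normalized norm $N$, there is a norm $M$, smooth away from the origin, such that for all $z\ne0$,
\[
N(z)/2\le M(z)\le N(z),\qquad\norm{\nabla M(z)}\le1,\qquad\tr\nabla^2M(z)\le11/M(z).
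\]
\end{lemma}

\begin{proof}
The function $\psi_0(z)=\EE N(z+G)$ is smooth, even, and convex, with $N\le\psi_0\le N+1$. Gaussian integration by parts gives $\tr\nabla^2\psi_0(z)=\EE\ip{G,\nabla N(z+G)}\le\EE N(G)\le1$. Put $\psi(z)=\int_1^2\psi_0(\rho z)\,d\rho$. Using \eqref{eq:dual},
\[
\tfrac32N\le\psi\le\tfrac32N+1,\qquad\norm{\nabla\psi}\le2,\qquad\tr\nabla^2\psi\le\tfrac73 .
\]
For fixed $z$, the convex function $q(\rho)=\psi_0(\rho z)$ has $0\le q'\le N(z)$ on $[0,\infty)$. Hence
\[
z^\top\nabla^2\psi(z)z=\int_1^2\rho^2q''(\rho)\,d\rho\le4N(z).
\]

Let $M$ be the Minkowski functional of $\{\psi\le3\}$. By homogeneity, it suffices to check the claims where $M(z)=1$. There $\frac43\le N(z)\le2$, and $a=\ip{\nabla\psi(z),z}\ge\psi(z)-\psi(0)\ge2$. The implicit function theorem, applied to $\psi(z/M(z))=3$, shows that $M$ is smooth and gives
\[
\nabla M=\frac{\nabla\psi}a,\qquad\nabla^2M=\frac1aP^\top(\nabla^2\psi)P,\qquad P=I-z\nabla M^\top .
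\]
Thus $\norm{\nabla M}\le1$, and
\[
\tr\nabla^2M\le\frac2a\Bigl(\tr\nabla^2\psi+\norm{\nabla M}^2\,z^\top\nabla^2\psi(z)z\Bigr)\le\tfrac73+8<11 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cond}
Let $E$ be an event of probability $p>0$. Suppose that $\EE[\one_E\exp(\ip{v,X}^2/\nu^2)]\le m$ for all unit $v$. Then
\[
p\,\sg{X\mid E}^2\le\nu^2p\log_2(2m/p)\le2m\nu^2 .
\]
\end{lemma}

\begin{proof}
We have $m\ge p$, so $r=\log_2(2m/p)\ge1$. Jensen's inequality gives
\[
\EE\bigl[\exp(\ip{v,X}^2/(r\nu^2))\mid E\bigr]\le(m/p)^{1/r}\le2 .
\]
This is the first inequality. The second follows from $\log_2x\le x$.
\end{proof}

\end{document}
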